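# Density Combination under Model Ambiguity from Kullback-Leibler Distances Alone: the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods combine $M$ candidate densities with weights that depend on the data only through each candidate's log-likelihood or, equivalently, its Kullback-Leibler distance from the sample. This paper determines the best guarantee that such weights can offer. For fixed candidates and $n$ i.i.d. observations, the minimax expected regret relative to the best candidate is of order $\min\{\log M,(\log M)^2/n\}$. The upper bound requires only that some candidate be at a finite distance from the true density. It is attained by averaging tempered likelihood weights over the temperature. It also holds when the distances are measured from a pilot kernel estimate of any fixed bandwidth, with the smoothed density as the target. The lower bound covers every weight function of the log-likelihoods. When $n\ge\log M$ it exceeds, by a factor of order $\log M$, the rate available from the whole sample. Bayesian, Akaike and Normal-tail weights have infinite worst-case regret, already with two candidates. The same minimax rate holds for a log-utility investor who allocates among strategies knowing only their terminal wealth.

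## 1 Introduction

> "Essentially, all models are wrong, but some are useful." (Box and Draper, 1987)

A forecaster who distrusts all of her models usually scores each one and turns the scores into weights. Posterior probabilities and Akaike weights (Buckland, Burnham and Augustin, 1997) are built in this way. D'Amico (2003) makes the principle explicit. She measures the Kullback-Leibler Information (KI) between a pilot nonparametric estimate and each candidate, and converts these distances into weights through a Normal distribution function. Her aim is a combination that needs no prior, does not presume that any candidate is true, and does at least as well as the best one. The evidence she gives for the last property is empirical.

This raises a question about the principle itself. Can *any* function of the $M$ distances guarantee nearly the performance of the best model, whatever the true density? The distances say how well each model fits. They do not say on which observations it fails, or whether two models fail together.

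I show that such a function exists, and I find the best possible guarantee up to an absolute constant. With fixed candidates and i.i.d. data, the worst-case expected regret of the best rule is of order $(\log M)^2/n$ for all $n\ge\log M$. Ordinary parametric speed is therefore attainable with no bound on the likelihood ratios. However, reducing the sample to its likelihoods costs a factor $\log M$, and no choice of prior, temperature or weight function recovers it.

Three strands of literature are related. The first is aggregation from the whole sample. The progressive mixture of Barron (1987), Yang (2000) and Catoni (2004) has regret at most $\log M/(n+1)$ without assumptions; see Juditsky, Rigollet and Tsybakov (2008). This order is optimal for $n\ge\log M$; see Compton et al. (2026), who also give sharp deviation bounds when one candidate is true. The progressive mixture averages posteriors over all initial segments of the data, so it cannot be computed from the final likelihoods. Neither can the prediction pools of Geweke and Amisano (2011).

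The second strand studies exponential weights computed once, from the full sample. Leung and Barron (2006) treat Gaussian regression with fixed design. The closest earlier result is due to Høgsgaard, Rebeschini and Wegel (2026), who answer a question of Lecué and Mendelson (2013). They show that a large fixed temperature gives the rate $\log M/n$ for bounded, Lipschitz, strongly convex losses. For the unbounded logarithmic loss, Theorem 3 below shows that every fixed temperature fails, and Theorem 2 shows that no other rule based on the same information reaches $\log M/n$.

The third strand documents failures of Bayesian updating under misspecification (Grünwald and Langford, 2007). It repairs them by learning a temperature from the sequence of prediction errors (Grünwald and van Ommen, 2017). The rule proposed here uses the likelihood function alone. I know of no earlier rule of this kind with an $O(1/n)$ regret bound for arbitrary densities.

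The paper is organized as follows. Section 2 describes the problem and Section 3 the combination method. Section 4 states the results, Section 5 applies them to portfolio choice, and Section 6 concludes. Proofs are in the Appendix.

## 2 Description of the problem

Let $f_1,\dots,f_M$, $M\ge2$, be densities with respect to a $\sigma$-finite measure $\mu$. They are fixed; if they contain parameters, these have been estimated on an independent sample. The observations $X_1,\dots,X_n$ have unknown density $g$, and $KI(g,f)=\int g\log(g/f)\,d\mu$. The score of model $j$ is its log-likelihood,

$$s_j=\sum_{i=1}^n\log f_j(X_i)\in[-\infty,\infty).\tag{1}$$

Alternatively, let $\widehat f_n=n^{-1}\sum_i k(\cdot\mid X_i)$ be a pilot estimate, and put

$$s_j=n\int \widehat f_n\log f_j\,d\mu .\tag{2}$$

If the pilot has finite entropy, (2) equals $-nKI(\widehat f_n,f_j)$ up to a term common to all models. Formula (1) is the case without smoothing.

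**Def.** *A distance rule is a measurable map $w$ from score vectors $s$ to probability vectors on $\{1,\dots,M\}$. It may depend on $n$ and on the candidates. Its predictive density is $\widehat f=\sum_jw_j(s)f_j$, and its regret is*

$$\mathcal R(w,g)=E\,KI(g,\widehat f)-\min_jKI(g,f_j).$$

## 3 Description of the combination method

Let $K_j=\max_l s_l-s_j$ be the *lag* of model $j$. The tempered weights at inverse temperature $t>0$ are

$$p^t_j(s)=\frac{e^{-tK_j}}{\sum_le^{-tK_l}} .$$

Put $\beta=1/(B\log M)$, where $B$ is a sufficiently large absolute constant. The proposed rule is

$$w_j(s)=\frac n{n+1}\int_0^\beta p_j^t(s)\,\frac{3t^2}{\beta^3}\,dt+\frac1{M(n+1)} .\tag{3}$$

If all scores equal $-\infty$, the weights are taken to be uniform. Integrals over a temperature or learning rate have been used for other purposes by Friel and Pettitt (2008) and Koolen and van Erven (2015). Here the integral makes the weight of a trailing model decay like $K_j^{-3}$. If that model later explains an observation far better than the leader does, the combination loses only about the logarithm of its lag.

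## 4 Results

The assumptions are the following.

**A1:** The $X_i$ are i.i.d. with density $g$.

**A2:** $\min_jKI(g,f_j)<\infty$.

**A3** (for the pilot only)**:** The kernel is fixed in advance and each $k(\cdot\mid x)$ is a probability density. With $\bar g=E\widehat f_n$, we have $\min_jKI(\bar g,f_j)<\infty$. The integrals (2) exist in $[-\infty,\infty)$ and are almost surely finite for the candidates at finite distance from $\bar g$.

### 4.1 The minimax regret

**THEOREM 1** (Upper bound): *There are absolute constants $B$ and $C$ such that the following holds for all $n\ge1$ and $M\ge2$.*

*(i) Given A1 and A2, rule (3) with scores (1) satisfies*

$$E\,KI(g,\widehat f)\le\min_jKI(g,f_j)+C\min\Big\{\log M,\frac{(\log M)^2}n\Big\}.$$

*(ii) Given A1 and A3, rule (3) with scores (2) satisfies the same inequality with $\bar g$ in place of $g$.*

The constant in (ii) does not depend on the kernel or the bandwidth.

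**THEOREM 2** (Lower bound): *There is an absolute constant $c>0$ such that the following holds for all $n\ge1$ and $M\ge2$, with scores (1).*

*(i) There is a set of $M$ densities on $\{0,1\}^M$ such that, for every distance rule $w$, some $g$ satisfying A2 has*

$$\mathcal R(w,g)\ge c\min\Big\{\log M,\frac{(\log M)^2}n\Big\}.$$

*(ii) If $w$ depends only on $n$ and $M$, the same bound holds for some set of candidates that contains $g$ and has $KI(g,f_j)<\infty$ for every $j$.*

Thus, under A1 and A2, the minimax regret of distance rules with scores (1) is of order $\min\{\log M,(\log M)^2/n\}$, uniformly in $n$ and $M$. The next result shows that the familiar rules do not come close to it.

**THEOREM 3** (Exponential tails): *Let $M=2$, fix $n$, and use scores (1). Suppose that a rule gives weight at most $be^{-aK}$ to a model with lag $K>0$, where $a,b>0$ do not depend on the candidates. Then its regret is unbounded over pairs of strictly positive candidates on three points and densities $g$.*

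This covers Bayesian and Akaike weights and every fixed temperature. It also covers the Normal-tail weights of D'Amico (2003), when they are computed from (1) with a non-random scale.

Proofs: See the Appendix.

### 4.2 The squared logarithm: heuristic approach

This subsection gives intuition only. A model can survive the sample by luck although it fails on a fraction of order $(\log M)/n$ of future observations. If it has $M^{1/3}$ near copies, the scores cannot distinguish the one sound model from them. Each failure then costs a multiple of $\log M$. The product of the two factors is the lower bound.

For the upper bound, the combination loses when replacing one observation moves the tempered weights. There are two sources of compensation. If large disagreements between models are frequent, the mixture gains from them on the observations that do not change the leader. If they are rare, they make the best score in the sample exceed that of the population-best model, and this surplus pays for the loss. The second step rests on an anti-concentration inequality in the spirit of Nazarov (2003), proved below for sums of random signs.

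## 5 Investors' optimal allocation

Theorem 1 follows from an inequality that does not mention densities.

**PROPOSITION 1:** *Let $Z_1,\dots,Z_n,Z'$ be i.i.d. vectors in $[-\infty,\infty)^M$, with first coordinate zero and integrable positive parts. With $S=\sum_iZ_i$, rule (3) satisfies*

$$E\log\sum_jw_j(S)e^{Z'_j}\ge-C\frac{(\log M)^2}n .$$

**Example 1** (Log-utility investor). Suppose $M$ strategies have nonnegative gross returns $R_j$, i.i.d. across periods, with $E(\log R_j)_+<\infty$ and $\max_jE\log R_j$ finite. The investor knows only the terminal wealth of each strategy and uses its logarithm as the score. Label the best strategy 1 and take $Z_j=\log(R_j/R_1)$. Her expected log return under (3) is then within $C\min\{\log M,(\log M)^2/n\}$ of the best strategy's. The construction in Theorem 2(i), read as a market, shows that no allocation based on terminal wealth has a guarantee of smaller order.

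**Example 2** (Other losses). Suppose actions form a convex set, $e^{-\gamma\ell(a,x)}$ is concave in $a$ for some $\gamma>0$, and the candidates $a_1,\dots,a_M$ have integrable losses on i.i.d. data. With scores $-\gamma\sum_i\ell(a_j,X_i)$, the action $\sum_jw_ja_j$ has expected excess risk at most $C(\log M)^2/(\gamma n)$. The loss need not be bounded or Lipschitz.

## 6 Conclusions

For fixed candidates and i.i.d. data, the Kullback-Leibler distances alone suffice to compete with the best model at the rate $(\log M)^2/n$, and in the worst case they suffice for no more. The weights must decay more slowly than exponentially in the distance. The results concern expected regret, and the constants in the proof are large. Sharp constants, and candidates fitted on the same sample as the weights, remain open.

## 7 Appendix

### 7.1 Proof of Theorem 1

Label a best candidate 1. For (i), take $Z_{ij}=\log(f_j/f_1)(X_i)$. Positive parts are integrable because $E_g(\log(f_j/g))_+\le1$ and $KI(g,f_1)<\infty$. Rule (3) depends only on score differences, so the regret is minus the left side of Proposition 1.

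For (ii), take $Z_{ij}=\int k(\cdot\mid X_i)\log(f_j/f_1)\,d\mu$. By convexity of the log-sum-exp function,

$$\int k(\cdot\mid X')\log(\widehat f/f_1)\,d\mu\ge\log\sum_jw_je^{Z'_j},$$

and Proposition 1 applies again. Finally, $w_j\ge1/(M(n+1))$ bounds the regret by $2\log M$ when $n\le\log M$. $\square$

### 7.2 Proof of Proposition 1

We may assume that the $Z_{ij}$ are bounded. Indeed, clip them to $[-N,N]$ and let $N\to\infty$. The weights converge, and the logarithm stays between $-\log(M(n+1))$ and $\max_j (Z'_j)_+$.

#### Step 1. Notation and reduction to one temperature

I use a ghost sample indexed by random signs, as in Vapnik and Chervonenkis (1971) and Steinke and Zakynthinou (2020). Let $\zeta_i^+,\zeta_i^-$, $i\le n$, be i.i.d. copies of $Z_1$, called the *elements* of coordinate $i$. Each is the *partner* of the other. Let $\varepsilon_i$ be independent uniform signs. The in-sample element is $Z_i=\zeta_i^{\varepsilon_i}$ and the out-of-sample element is $Z_i'=\zeta_i^{-\varepsilon_i}$.

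A superscript $i$ means that $\varepsilon_i$ has been flipped, so $S^i=S-Z_i+Z_i'$. Flipping preserves the law of $\varepsilon$ given $\zeta$. A set is *sign-free* if it depends only on $\zeta$. Lags $K_j$ refer to $S$; note that $K_1=\max_jS_j\ge0$. Put

$$c_i=\log\sum_jw_j^ie^{Z_{ij}},\qquad y_{ij}=Z_{ij}-c_i,\qquad y'_{ij}=Z'_{ij}-\log\sum_lw_le^{Z'_{il}} .$$

Flipping $\varepsilon_i$ exchanges $y_i$ and $y_i'$. The goal is $-\sum_iEc_i\le C(\log M)^2$.

Fix $t\in(0,\beta]$, write $p=p^t(S)$, and set

$$\tau=1/t,\qquad\Lambda=\kappa\tau,\qquad L=1000\Lambda,\qquad L'=AL .$$

The absolute constants are chosen in this order: $A$ large, $\kappa$ small, $B$ large. Until the last line of the proof, $C$ does not depend on them. Since $\tau\ge B\log M$, a large $B$ ensures that $\Lambda\ge1000\log(M\tau)$ and that $\Lambda$ exceeds any fixed constant. Inequalities that hold for this reason are used without comment.

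We have $e^{-tK_j}/M\le p^t_j\le e^{-tK_j}$. Also, $\int_0^\beta e^{-uK}3u^2\beta^{-3}du$ lies between $e^{-1}(1+K)^{-3}$ and $48\beta^{-3}(1+K)^{-3}$. Hence, with $\varphi(K)=\min\{3\log(1+K),\log n\}$,

$$|\log w_j+\varphi(K_j)|\le\Lambda .\tag{4}$$

Because $\sum_jw^i_je^{y_{ij}}=1$, it follows that

$$y_{ij}\le\Lambda+\varphi(K_j^i),\qquad K^i_j\ge e^{(y_{ij}-\Lambda)/3}-1 .\tag{5}$$

Let $\chi(y)=e^y-1-y$ for $y\ge-1$, and $\chi(y)=1/e$ for $y<-1$. Let

$$\eta(y)=e^y-1-\tfrac12\chi(y),\qquad G(y)=\min\{y^2,|y|\},\qquad\hat y=\min\{y,L\}.$$

Define

$$\Gamma=\sum_{i,a}\big[p_aG(\hat y_{ia})+p_a^i\chi(y_{ia})\big],\qquad\Gamma_w=\sum_{i,a}w^i_a\chi(y_{ia}),$$

$$\Xi=\sum_{i,a}p_a(y_{ia}-L)_+,\qquad\mathcal D_t=\sum_{i,a}\big[p_ay_{ia}-p_a^i\eta(y_{ia})\big]-\tfrac12\Gamma_w .$$

I will prove that

$$E\mathcal D_t\le EK_1+C\Lambda^2 .\tag{6}$$

This suffices. Let $\bar p$ be the integral in (3). We have $\sum_aw_a^i\eta(y_{ia})=-\frac12\sum_aw^i_a\chi(y_{ia})$ and $\eta\ge-2$, so

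$$\sum_a\bar p^{\,i}_a\eta(y_{ia})\le-\frac12\sum_aw^i_a\chi(y_{ia})+\frac2n .$$

Also $-c_i=\sum_a\bar p_a(y_{ia}-Z_{ia})$. Therefore

$$-\sum_ic_i\le2+\int_0^\beta\Big[\mathcal D_t-\sum_ap_a^tS_a\Big]\frac{3t^2}{\beta^3}dt .$$

The entropy bound gives $\sum_ap^t_aS_a\ge K_1-\tau\log M$. By (6), the expectation of the bracket is at most $C/t^2$, and the integral is at most $3C/\beta^2$, as required.

#### Step 2. A scalar inequality

**Lemma 1.** *There are absolute constants $c_1,C_1>0$ such that, for $x,x'>0$ and real $y$,*

$$x\hat y-x'\eta(y)+c_1\big[xG(\hat y)+x'\chi(y)\big]\le C_1|x-x'|\min\{|\log(x/x')|,L\}.$$

*Proof.* Take $c_1=1/48$ and $\tilde\eta=\eta-\chi/4$. This function is increasing. It satisfies $\tilde\eta\ge-2$ and $\tilde\eta(y)\ge y+G(y)/12$, and $\tilde\eta(y)\ge(e^y-1)/4$ for $y\ge0$. It is thus enough to bound $J=xy-x'\tilde\eta(y)+c_1xG(y)$ for $y\le L$.

If $|x-x'|\le x'/48$, then

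$$J\le|x-x'||y|-x'G(y)/24\le6(x-x')^2/x',$$

which suffices. Otherwise $|x-x'|\ge\max\{x,x'\}/49$ and $|\log(x/x')|$ is bounded away from zero. For $y\le0$ we have $J\le2x'$. For $0<y\le L$,

$$J\le2xy-x'(e^y-1)/4\le\min\{2xL,\ 2x\log_+(8x/x')+x'/4\}.$$

Both bounds suffice. $\square$

For coordinate $i$, write $P_{ab}=p_ap_b^i$ and

$$Q_i=\sum_{a,b}(P_{ab}-P_{ba})_+\min\{\log(P_{ab}/P_{ba}),L\}.$$

Apply Lemma 1 with $(x,x',y)=(P_{ab},P_{ba},y_{ia})$ and sum over $i,a,b$:

$$\mathcal D_t\le2C_1\sum_iQ_i-c_1\Gamma-\tfrac12\Gamma_w+\Xi .\tag{7}$$

#### Step 3. The influence of a small set of coordinates

In this step let $F_j=a_j+\sum_{i\le m}\varepsilon_iu_{ij}$, with deterministic coefficients, $F_1\equiv0$ and $m\le e^{2\Lambda}$. Put $F^*=\max_jF_j$, $V_j(\theta)=\sum_i\min\{1,u_{ij}^2/\theta^2\}$ and $A_0=10^5$.

**Lemma 2.** *Let $V\ge A_0\Lambda$, and let $\mathcal C$ be a nonempty set of models with $V\le V_j(\theta)\le4V$ for all $j\in\mathcal C$. Then $Y=\max_{j\in\mathcal C}F_j$ satisfies*

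$$P(Y\ge-\theta)\le2P(Y>\theta)+e^{-6\Lambda}.$$

*Proof.* Rescale so that $\theta=1$. Let $\psi$ be clipping to $[-1,1]$, and let $f(x)$ be $x+1$ clipped to $[0,4]$. Let $k$ attain $Y$, with ties broken by a fixed order, and put $W_j=\sum_i\varepsilon_i\psi(u_{ij})$. Marking the two values of $\varepsilon_i$ by $\pm$,

$$E[f(Y)W_k]=\tfrac12\sum_iE\Delta_i,\qquad\Delta_i=f(Y^+)\psi(u_{ik^+})-f(Y^-)\psi(u_{ik^-}).$$

With $\delta=(Y^+-Y^-)/2$, maximality gives $u_{ik^-}\le\delta\le u_{ik^+}$. Hence

$$\Delta_i\ge(f(Y^+)-f(Y^-))\psi(\delta)\ge0 .$$

If $|Y|\le1$ and $\varepsilon_iu_{ik}<0$, the flip raises $Y$ by $2|\delta|\ge2|u_{ik}|$, so $\Delta_i\ge2\psi(u_{ik})^2$. Thus

$$E[f(Y)W_k]\ge E\Big[1\{|Y|\le1\}\sum_i\psi(u_{ik})^21\{\varepsilon_iu_{ik}<0\}\Big].$$

By Hoeffding's inequality, the inner sum is at least $V/4$ for every model in $\mathcal C$, except with probability $Me^{-V/8}$. Likewise $W_j\le V/32$ for all $j\in\mathcal C$, except with probability $Me^{-V/8192}$; and $W_j\le m$ always. Since $f\le4$ and $f$ vanishes below $-1$,

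$$P(|Y|\le1)\le\tfrac12P(Y\ge-1)+Me^{-V/8}+16mMe^{-V/8192}/V .$$

Rearranging proves the claim. $\square$

**Lemma 3.** *Let $p_j\propto e^{F_j}$, and define $Q_i$ as in Step 2. Then $E\sum_{i\le m}Q_i\le C\Lambda(L+EF^*)$.*

*Proof.* Consider the grid $L,2L,4L,\dots,\Theta$, where $\Theta$ is the first term exceeding $e^{4\Lambda}$. Let $\theta_j$ be the smallest grid value with $V_j(\theta_j)\le A_0\Lambda$, or $\infty$ if there is none. Note that $p_j\le e^{F_j}$.

If $\theta_j=\infty$, Lemma 2 with $\mathcal C=\{j\}$ gives $Ep_j\le2EF^*/\Theta+2e^{-6\Lambda}$. The pairs $(a,b)$ containing such a model contribute at most $2mLM$ times this bound, which is at most $1+EF^*$. Delete these models. This increases the remaining terms $(P_{ab}-P_{ba})_+$, leaves the ratios unchanged and does not increase $F^*$. So we may assume that all $\theta_j$ are finite.

For a grid value $\theta$, the class $\{j:\theta_j=2\theta\}$ satisfies $A_0\Lambda<V_j(\theta)\le4A_0\Lambda$. By Lemma 2 its expected weight is at most $2P(F^*>\theta)+e^{-6\Lambda}+Me^{-\theta}$. Summing over the grid,

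$$E\sum_jp_j\theta_j\le C(L+EF^*).\tag{8}$$

Let $\bar u_{ij}$ be $u_{ij}$ clipped to $[-\theta_j,\theta_j]$, and let $E_j=\{i:|u_{ij}|>\theta_j\}$. Then $|E_j|\le A_0\Lambda$. Suppose $P_{ab}>P_{ba}$, that is, $\alpha=\varepsilon_iu_{ia}>\alpha'=\varepsilon_iu_{ib}$. Denote the clipped values by $\bar\alpha,\bar\alpha'$. Then

$$\min\{2(\alpha-\alpha'),L\}\le2(\bar\alpha-\bar\alpha')+1_{i\in E_a}(L+2\alpha'_+)+1_{i\in E_b}(L+2\alpha_-).\tag{9}$$

Indeed, this is clear if $i\notin E_a\cup E_b$ or if $\bar\alpha\ge\bar\alpha'$. In the remaining case, either $\alpha$ was clipped from above, and then $\bar\alpha'-\bar\alpha\le\alpha'_+$, or $\alpha'$ was clipped from below, and then $\bar\alpha'-\bar\alpha\le\alpha_-$.

Multiply (9) by $(P_{ab}-P_{ba})_+$, sum, and take expectations. The first term gives

$$2E\sum_{i,j}\varepsilon_i(p_j-p_j^i)\bar u_{ij}=4E\sum_jp_j\sum_i\varepsilon_i\bar u_{ij}.$$

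The last inner sum is at most $A_0\Lambda\theta_j$ except with probability $e^{-A_0\Lambda/2}$, and it is always at most $m\Theta$. By (8), this term is at most $C\Lambda(L+EF^*)$.

For the second term, $2\alpha'_+=(F_b-F^i_b)_+\le F^*+(F^i_b)_-$. Moreover,

$$\sum_bp^i_b(F_b^i)_-\le\sum_bp_b^i\log(1/p_b^i)\le\log M.$$

Using $(P_{ab}-P_{ba})_+\le p_ap_b^i$, the contribution is at most $A_0\Lambda(L+EF^*+\log M)$. After flipping $\varepsilon_i$, the third term has the same bound. $\square$

#### Step 4. Large changes in the ranking

For an integer $h\ge\Lambda$, call $(i,a)$ an *$h$-reversal* if $K_a^i\ge\max\{2K_a,e^h\}$. Call $(i,a,b)$ *critical* if

$$y_{ib}\ge L,\qquad K_b\le e^{y_{ib}/100},\qquad K_a^i\ge\max\{2K_a,e^{y_{ib}/4}\}.$$

Let $\Omega=\sum p_ay_{ib}$, summed over critical triples, and let $\mathcal T=1+EK_1+E\Gamma+E\Gamma_w$. All expectations are finite because $Z$ is bounded.

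**Lemma 4.** *For each $h\ge\Lambda$ there is a sign-free set $I_h$ of at most $16M^2h$ coordinates such that*

$$N_h=\sum_{i\notin I_h}\sum_ap_a1\{(i,a)\text{ is an }h\text{-reversal}\}$$

*satisfies $EN_h\le e^{-h/2}(1+E\Gamma+E\Omega)$.*

*Proof.* An element $z$ with partner $\tilde z$ is an *$(a,b)$-item of size $D$* if

$$D=(z_b-z_a)-(\tilde z_b-\tilde z_a)\ge e^h/2\qquad\text{and}\qquad z_b-z_a\ge D/2 .$$

A coordinate holds at most one $(a,b)$-item. For each ordered pair, list the items by decreasing size. Let $I_h$ consist of the coordinates holding one of the first $16h$ items of some list. Let $m_{ab}$ be the number of $(a,b)$-items of size at least $\max\{K_a,K_b\}/2$, and put

$$\mathcal A=\sum_{a,b}p_am_{ab}1\{m_{ab}>16h\}.$$

Consider an $h$-reversal $(i,a)$ with $i\notin I_h$, and let $l$ be a leader of $S^i$. Put

$$D=K_a^i-K_a+K_l=(Z'_{il}-Z'_{ia})+(Z_{ia}-Z_{il}).$$

Then $D\ge K_a^i/2\ge\max\{K_a,e^h/2\}$ and $D\ge K_l$. One of the two brackets is at least $D/2$. If it is the first, $Z_i'$ is an $(a,l)$-item counted in $\mathcal A$ with weight $p_a$. If it is the second, $Z_i$ is an $(l,a)$-item counted in $\mathcal A^i$ with weight $p_l^i\ge1/M$. Flipping $\varepsilon_i$ in the second case gives $EN_h\le(M+1)E\mathcal A$.

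Given $\zeta$, fewer than $m/4$ of the first $m$ items of a list are in-sample with probability at most $e^{-m/8}$. Since $\sum_{m>16h}me^{-m/8}\le e^{-h}$,

$$E\mathcal A\le M^2e^{-h}+4E\sum_{a,b}p_a\,\#\{\text{in-sample items among the first }m_{ab}\}.$$

For such an item, at coordinate $i$ and of size $D$, we have $y_{ib}-y_{ia}\ge D/2$. There are two cases.

If $y_{ia}\le-D/4$, then $1\le8e^{-h}G(\hat y_{ia})$.

Otherwise $y_{ib}\ge D/4\ge e^h/8$, and $K_a,K_b\le2D\le8y_{ib}$. By (5),

$$K_a^i=K^i_b+K_a-K_b-D\ge e^{(y_{ib}-\Lambda)/3}-1-12y_{ib}\ge e^{y_{ib}/4}\ge2K_a .$$

So $(i,a,b)$ is critical, and $1\le8e^{-h}y_{ib}$.

Hence $E\mathcal A\le e^{-h}(M^2+32M\,E\Gamma+32E\Omega)$, and the lemma follows. $\square$

**Lemma 5.** *$E\Omega\le e^{-\Lambda}\mathcal T$ and $E\Xi\le3e^{-\Lambda}\mathcal T$. In particular, $EN_h\le2e^{-h/2}\mathcal T$.*

*Proof.* Assign to a critical triple the level $h=\lfloor y_{ib}/4\rfloor\ge200\Lambda$, and put $\rho=e^{h/20}$. Then $(i,a)$ is an $h$-reversal and $K_b\le\rho$. Therefore

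$$\Omega\le\sum_{h\ge200\Lambda}5h\Big[MN_h+\sum_bU_{bh}\Big],\qquad U_{bh}=\#\{i\in I_h:y_{ib}\ge4h,\ K_b\le\rho\}.$$

I claim that

$$EU_{bh}\le CM^2he^{-h/20}\,\mathcal T.\tag{10}$$

By (5), we may assume that $n\ge e^{3h}$, and every coordinate counted has $K_b^i\ge4e^h$. Coordinates with $K_1>\rho$ or $K_1^i>\rho$ contribute at most $32M^2h\,EK_1/\rho$, by Markov's inequality and flipping.

For the others, $c_i\ge\log w_1^i\ge-\Lambda-3\log(1+\rho)$, so $Z_{ib}\ge1$. Also $|S_b|\le\rho$ and $S_b^i\le\rho-4e^h$, so $Z_{ib}-Z'_{ib}\ge2e^h$. Hence either $Z_{ib}\ge e^h$, or both $Z_{ib}\ge1$ and $Z'_{ib}\le-1$.

*First case.* Call an observation high if $Z_{ib}\ge e^h$ and low if $Z_{ib}\le e^h/2$. Let $\pi_1,\pi_0$ be the probabilities of these events, and $n_1,n_0$ their counts in the sample. If $n\pi_1\le e^{-h/4}$, the contribution is at most $e^{-h/4}$.

Suppose instead that $n\pi_1>e^{-h/4}$. On $\{|S_b|\le\rho\}$ some observation is low, so we may assume $\pi_0>0$. Replacing a low observation by a high one makes $S_b\ge e^h/4$. Writing $1=\sum_i1\{i\text{ low}\}/n_0$ and conditioning on the other observations gives

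$$P(|S_b|\le\rho)\le\frac{\pi_0}{\pi_1}E\Big[\frac{n_1}{n_0+1}1\{S_b\ge e^h/4\}\Big].$$

The multinomial formula gives

$$E\frac{n_1(n_1-1)}{(n_0+1)(n_0+2)}\le\frac{\pi_1^2}{\pi_0^2},\qquad E\frac{n_1}{(n_0+1)(n_0+2)}\le\frac{\pi_1}{n\pi_0^2}.$$

By the Cauchy-Schwarz and Markov inequalities,

$$P(|S_b|\le\rho)^2\le2\Big(1+\frac1{n\pi_1}\Big)P(S_b\ge e^h/4)\le16e^{-3h/4}EK_1 .$$

The contribution is at most $16M^2h\,P(|S_b|\le\rho)$, which agrees with (10).

*Second case.* Let $\pi=P(|Z_{1b}|\ge1)$. If $\pi\le n^{-2/3}$, the contribution is at most $n\pi^2\le e^{-h}$. Otherwise $n\pi\ge e^h$. When $|Z'_{ib}|\ge1$, one of $\chi(y'_{ib})$ and $\chi(y'_{i1})$ is at least $1/12$. By flipping, (4), and the independence of $Z_i'$ and $S$,

$$E\Gamma_w=E\sum_{i,a}w_a\chi(y'_{ia})\ge\frac{n\pi e^{-\Lambda}}{12(1+\rho)^3}P(K_1,K_b\le\rho)\ge e^{h/2}P(K_1,K_b\le\rho).$$

The contribution is thus at most $16M^2he^{-h/2}E\Gamma_w$. This proves (10).

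Summing (10) and Lemma 4 over $h$ gives $E\Omega\le e^{-2\Lambda}(\mathcal T+E\Omega)$. The bounds for $\Omega$ and $N_h$ follow.

It remains to bound $\Xi$. Its terms have $y=y_{ia}>L$, and they are of three kinds.

- If $K_a\le e^{y/100}$, then $(i,a,a)$ is critical by (5). These terms total at most $\Omega$.
- If $K_a>e^{y/100}$ and $K_a^i<2K_a$, then $p_a\le e^{-K_a/\tau}\le e^{-\Lambda}w_a^i$ by (4). Since $y\le\chi(y)$, these terms total at most $e^{-\Lambda}\Gamma_w$.
- Otherwise $(i,a)$ is an $h$-reversal for $h=\lfloor\log K_a\rfloor\ge9\Lambda$, with $p_a\le e^{-h}$ and $y\le100(h+1)$. These terms total at most $\sum_{h\ge9\Lambda}100(h+1)(N_h+M|I_h|e^{-h})$, whose expectation is at most $e^{-\Lambda}\mathcal T$. $\square$

#### Step 5. The remaining coordinates

**Lemma 6.** *There is a sign-free set $\mathcal I$ of at most $e^{2\Lambda}$ coordinates such that*

$$E\sum_{i\notin\mathcal I}Q_i\le C\big[(tL')^2+A^{-1}\big]E\Gamma+e^{-\Lambda/4}\mathcal T+CL .$$

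*Proof.* For an element $z$ with partner $\tilde z$, put $d_{bk}(z)=(z_b-z_k)-(\tilde z_b-\tilde z_k)$. For each triple $(a,b,k)$, list the elements satisfying

$$z_b-z_a\ge L'/2+\varphi(d_{bk}(z)_+)$$

in decreasing order of $z_b-z_a$. Let $h_0=\lceil\Lambda\rceil$ and $r=\lceil e^\Lambda\rceil$. Let $\mathcal I$ consist of $I_{h_0}$ and the coordinates holding one of the first $r$ elements of some list.

*Reduction to a count.* Define $q_i$ like $Q_i$, with $1$ in place of $L$. Then $Q_i\le Lq_i$ and

$$q_i\le\sum_{a,b}P_{ab}\min\{1,\log^2(P_{ab}/P_{ba})\}.$$

Since $\log(P_{ab}/P_{ba})=t(y_{ia}-y'_{ia}-y_{ib}+y'_{ib})$, flipping gives

$$E\sum_{i\notin\mathcal I}q_i\le8E\sum_{i\notin\mathcal I}\sum_a(p_a+p_a^i)\min\{1,t^2y_{ia}^2\}.$$

For $|y_{ia}|\le L'$, use $p_a+p_a^i\le3p_a+(p^i_a-2p_a)_+$ and

$$\sum_a(p_a^i-2p_a)_+\le\sum_{a,b}(P_{ba}-2P_{ab})_+\le2q_i .$$

Since $tL'=1000A\kappa$, we may assume $(tL')^2\le1/32$. The part involving $q_i$ is then absorbed by the left side. Next, note that:

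- $Lt^2y^2\le(tL')^2G(\hat y)$ for $|y|\le L'$;
- $L\le G(\hat y)/A$ for $y<-L'$;
- $L\le(y-L)_+$ and $L\le\chi(y)/A$ for $y>L'$.

Only the terms $p_a^i1\{y_{ia}<-L'\}$ remain. After flipping them,

$$E\sum_{i\notin\mathcal I}Q_i\le C\big[(tL')^2+A^{-1}\big]E\Gamma+16E\Xi+16L\,E\mathcal B,\tag{11}$$

where $\mathcal B=\sum_{i\notin\mathcal I}\sum_ap_a1\{y'_{ia}<-L'\}$.

*Bounding the count.* Let $k$ be a leader of $S$. Call $i$ *turning* if $K_k^i\ge e^{h_0}$. Let $T$ be the number of turning coordinates outside $I_{h_0}$. Since $p_k\ge1/M$, we have $T\le MN_{h_0}$.

Let $\mathcal U_a$ be the set of elements $z$ that, for some $b$, belong to list $(a,b,k)$ and satisfy $z_b-z_a\ge L'/2+\varphi(K_b)$. It is a union of $M$ initial segments of sign-free lists. It has two properties.

(a) *If $y'_{ia}<-L'$, then $Z_i'\in\mathcal U_a$ or $i$ is turning.* By (4), some $b$ has

$$Z'_{ib}-Z'_{ia}\ge L'-2\Lambda+\varphi(K_b).$$

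If $Z_i'$ is not in list $(a,b,k)$, then $d=d_{bk}(Z_i')$ satisfies $\varphi(d_+)>\varphi(K_b)+L'/4$. Hence $1+d\ge(1+K_b)e^{L'/12}$, and $K_k^i\ge d-K_b\ge e^{h_0}$.

(b) *If $Z_i\in\mathcal U_a$ and $i$ is not turning, then $y_{ia}\le-L'/4$.* Take $b$ from the definition of $\mathcal U_a$, and let $d=d_{bk}(Z_i)$. Then $K^i_b=K_k^i+K_b+d$, so

$$\varphi(K_b^i)\le3\log(2+2e^{h_0})+\max\{\varphi(K_b),\varphi(d_+)\}.$$

By (5), $y_{ia}=y_{ib}-(Z_{ib}-Z_{ia})\le\Lambda+3\log(2+2e^{h_0})-L'/2\le-L'/4$.

If $\mathcal U_a$ has an element at a coordinate outside $\mathcal I$, then $|\mathcal U_a|>r$. So (a) gives

$$\mathcal B\le T+\sum_ap_a|\mathcal U_a|1\{|\mathcal U_a|>r\}.$$

Given $\zeta$, at most $M^2(m+1)^M$ sets of size $m$ can occur as $\mathcal U_a$. Each has fewer than $m/4$ in-sample elements with probability at most $e^{-m/8}$. These failures contribute at most $\sum_{m>r}M^2(m+1)^{M+1}e^{-m/8}\le1$ to $E\mathcal B$.

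In the absence of failure, (b) gives $|\mathcal U_a|\le4(\nu_a+T+|I_{h_0}|)$, where $\nu_a=\#\{i:y_{ia}\le-L'/4\}$. Since $4|I_{h_0}|\le r/2$, a set with $|\mathcal U_a|>r$ has $|\mathcal U_a|\le8(\nu_a+T)$. Finally, $\sum_ap_a\nu_a\le4\Gamma/L'$. Therefore

$$E\mathcal B\le1+9M\,EN_{h_0}+32E\Gamma/L' .$$

Substituting this and Lemma 5 into (11) proves the lemma. $\square$

#### Step 6. Conclusion

Condition on $\zeta$ and on the signs outside $\mathcal I$, and apply Lemma 3 to $F=tS$. Since $\Lambda t=\kappa$,

$$E\sum_{i\in\mathcal I}Q_i\le C\Lambda^2+C\kappa EK_1 .$$

Together with (7) and Lemmas 5 and 6, this yields

$$E\mathcal D_t\le C\Lambda^2+C\kappa EK_1+\Big(C\big[(1000A\kappa)^2+A^{-1}\big]-c_1\Big)E\Gamma-\tfrac12E\Gamma_w+Ce^{-\Lambda/4}\mathcal T .$$

Choose $A$, and then $\kappa$, so that the coefficient of $E\Gamma$ is at most $-c_1/2$ and $C\kappa\le1/2$. Then choose $B$ so that $Ce^{-\Lambda/4}\le c_1/2$. This gives (6), and Proposition 1 follows. $\square$

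### 7.3 Proof of Theorem 2

(i) Let $\mu$ be uniform on $\{0,1\}^M$ and $f_j(x)=2x_j$. Suppose first that $M\ge8$, and put $m=\lfloor M^{1/3}\rfloor$. Choose uniformly at random one model $*$ and $m$ clusters of $m$ models each, all disjoint. Given this labelling, $g$ is the law of the following vector $x$:

- $x_*=1$;
- each cluster is independently *on* (all its coordinates equal 1) with probability $m^{-1/n}$, and *off* (all equal 0) otherwise;
- all other coordinates equal 0.

The best model is $*$, and $f_j\le f_*$ on the support of $g$. The regret is thus the expectation of the nonnegative variable $\log(f_*/\widehat f)(X')$, where $X'$ is a new observation.

A cluster stays on throughout the sample with probability $1/m$. Exactly one does so with probability $(1-1/m)^{m-1}\ge1/e$. On that event, let $V$ consist of this cluster and $*$. The scores equal $n\log2$ on $V$ and $-\infty$ elsewhere, so the weights depend only on $V$.

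Condition on $V$ and on the on-off histories of the clusters. Then $*$ is uniform in $V$, and the union $O$ of the other clusters is a uniform subset of $V^c$ of size $m(m-1)$. Hence

$$E[w_*+w(O)]=\frac{w(V)}{m+1}+\frac{m(m-1)}{M-m-1}\,w(V^c)\le\frac1m .\tag{12}$$

Independently, the surviving cluster is off in $X'$ with probability

$$1-m^{-1/n}\ge\tfrac12\min\{1,(\log m)/n\}.$$

In that case $\widehat f/f_*\le w_*+w(O)$. By Jensen's inequality, the regret averaged over labellings is at least

$$\frac{\log m}{2e}\min\Big\{1,\frac{\log m}n\Big\}.$$

Some labelling attains this value, and $\log m\ge(\log M)/6$.

For $M<8$, put $m=2$ and use a single cluster containing one model. It survives with probability $1/2$, the set $O$ is empty, and $Ew_*\le1/2$. The same bound results.

(ii) Keep $g$, add a point $\partial$ to the sample space, and use counting measure. Put

$$f_j(x)=g(x)e^{-A_j(1-x_j)},$$

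with the remaining mass at $\partial$. Here the $\log A_j$ are independent of each other and of the labelling, and uniform on $[T,2T]$. Then $f_*=g$, all distances from $g$ are finite, and $f_j\le f_*$ on the support of $g$.

The scores are $s_j=\sum_i\log g(X_i)-A_jn_j$, where $n_j$ counts the observations with $x_j=0$. The common term depends only on the on-off histories. Given the labelling and the sample, the law of $(A_jn_j)_j$ is within $M(\log n)/T$, in total variation, of the law of $(A_j1\{j\notin V\})_j$. So the bound $1/m$ in (12) holds up to an error $M(\log n)/T$.

When the surviving cluster is off, $\widehat f/f_*\le w_*+w(O)+e^{-e^T}$. For large $T$, the argument in (i) gives at least half the previous bound. Some labelling and some values of the $A_j$ attain this average. $\square$

### 7.4 Proof of Theorem 3

On three points take

$$g=(1-\pi,\pi,0),\qquad f_1=(\epsilon,\epsilon,1-2\epsilon),\qquad f_2=(\epsilon e^k,\ \epsilon e^{-D},\ 1-\epsilon e^k-\epsilon e^{-D}),$$

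with $k,D>0$ and $\epsilon=e^{-k}/4$. The regret is at least $E\log(f_1/\widehat f)(X')$. Let $D\to\infty$.

If the sample contains the second point, then $w_2\to0$, and the loss relative to $f_1$ has a nonnegative limit. If it does not, model 1 has lag $nk$, so $w_1\le be^{-ank}$. The loss is then at least $-k$ at the first point and, in the limit, at least $ank-\log b$ at the second. The limiting regret is therefore at least

$$(1-\pi)^n\big[\pi(ank-\log b)-(1-\pi)k\big].$$

Choose $\pi<1$ with $\pi an>1-\pi$, and let $k\to\infty$. $\square$

## References

[1] Barron A.R., Are Bayes Rules Consistent in Information?, in *Open Problems in Communication and Computation*, Springer, 1987.

[2] Box G.E.P. and N.R. Draper, *Empirical Model-Building and Response Surfaces*, Wiley, 1987.

[3] Buckland S.T., K.P. Burnham and N.H. Augustin, Model Selection: An Integral Part of Inference, *Biometrics* 53, 1997.

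[4] Catoni O., *Statistical Learning Theory and Stochastic Optimization*, Springer, 2004.

[5] Compton S., G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, Ratio Covers of Convex Sets and Optimal Mixture Density Estimation, arXiv:2602.16142, 2026.

[6] D'Amico S., Density Estimation and Combination under Model Ambiguity via a Pilot Nonparametric Estimate: an Application to Stock Returns, manuscript, Columbia University, 2003.

[7] Friel N. and A.N. Pettitt, Marginal Likelihood Estimation via Power Posteriors, *Journal of the Royal Statistical Society B* 70, 2008.

[8] Geweke J. and G. Amisano, Optimal Prediction Pools, *Journal of Econometrics* 164, 2011.

[9] Grünwald P. and J. Langford, Suboptimal Behavior of Bayes and MDL in Classification under Misspecification, *Machine Learning* 66, 2007.

[10] Grünwald P. and T. van Ommen, Inconsistency of Bayesian Inference for Misspecified Linear Models, and a Proposal for Repairing It, *Bayesian Analysis* 12, 2017.

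[11] Høgsgaard M.M., P. Rebeschini and T. Wegel, Aggregation with Exponential Weights is Optimal in Expectation, arXiv:2607.02247, 2026.

[12] Juditsky A., P. Rigollet and A.B. Tsybakov, Learning by Mirror Averaging, *Annals of Statistics* 36, 2008.

[13] Koolen W.M. and T. van Erven, Second-order Quantile Methods for Experts and Combinatorial Games, *Conference on Learning Theory*, 2015.

[14] Lecué G. and S. Mendelson, On the Optimality of the Aggregate with Exponential Weights for Low Temperatures, *Bernoulli* 19, 2013.

[15] Leung G. and A.R. Barron, Information Theory and Mixing Least-Squares Regressions, *IEEE Transactions on Information Theory* 52, 2006.

[16] Nazarov F., On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure, in *Geometric Aspects of Functional Analysis*, Springer, 2003.

[17] Steinke T. and L. Zakynthinou, Reasoning About Generalization via Conditional Mutual Information, *Conference on Learning Theory*, 2020.

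[18] Vapnik V.N. and A.Ya. Chervonenkis, On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities, *Theory of Probability and Its Applications* 16, 1971.

[19] Yang Y., Mixing Strategies for Density Estimation, *Annals of Statistics* 28, 2000.
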